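# Sharp remainder estimates in the optimal quantization of self-similar measures on totally disconnected sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a self-similar probability measure on $\mathbb R^d$ satisfying the open set condition, with probabilities $p_i$, similarity ratios $s_i$, quantization errors $V_n$ of order $r$, and quantization dimension $D$. We express $V_n$, up to a relative error $O(n^{-\varepsilon})$, through a series over the complex roots of the dimension equation. When the support is totally disconnected, we deduce upper and lower bounds, differing only in their constants, for the deviation of $n^{r/D}V_n$ from a constant $Q$. This remainder is $O((\log n)^{-a})$ if and only if the numbers $\log(p_is_i^r)$ satisfy a Diophantine condition with exponent $1/a$. It is never $o((\log n)^{1-\rho})$, where $\rho$ is the rank of these numbers over $\mathbb Q$, and the quantization coefficient exists exactly when $\rho\ge2$. Under strong separation, we also show that the optimal set of $n$-means is unique for only $O((\log M)^\rho)$ integers $n\le M$.

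## 1. Introduction

In optimal quantization one replaces a probability distribution by finitely many points, placed so that the mean error is as small as possible. The theory is developed in [GL2], and the case of fractal measures is surveyed in [KZ].

**Definition 1.1.** Let $0<r<\infty$, and let $\mu$ be a finite Borel measure with compact support in the Euclidean space $\mathbb R^d$. The *distortion error* of a finite set $\alpha$ and the *$n$th quantization error* are
$$V(\mu;\alpha):=\int d(x,\alpha)^r\,d\mu(x),\qquad V_n(\mu):=\min\{V(\mu;\alpha):1\le \operatorname{card}\alpha\le n\}.$$
A set attaining the minimum is an *optimal set of $n$-means*.

We say that $a\in\alpha$ *serves* $x$ if $\|x-a\|=d(x,\alpha)$. If the support is infinite, then $V_n(\mu)$ decreases strictly to zero. An optimal set of $n$-means then has $n$ elements, and each of them serves a point of the support.

Let $S_1,\dots,S_N$, $N\ge2$, be contractive similarity mappings of $\mathbb R^d$ with ratios $s_i$ and limit set $K$. **The open set condition is assumed throughout:** there is a nonempty open set $O$, called *feasible*, whose images $S_i(O)$ are disjoint subsets of $O$. Given positive probabilities $p_i$, let $P=\sum_i p_iP\circ S_i^{-1}$. Write $V_n:=V_n(P)$, and let $\mathcal C_n$ be the collection of optimal sets of $n$-means for $P$. Put
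$$w_i:=p_is_i^r,\qquad \ell_i:=-\log w_i,\qquad \rho:=\dim_{\mathbb Q}(\mathbb Q\ell_1+\dots+\mathbb Q\ell_N).$$
The case $\rho=1$ is called *arithmetic*. Define $\kappa,\theta\in(0,1)$ and the *quantization dimension* $D$ by
$$\sum_i w_i^\kappa=1,\qquad \theta=1-\kappa,\qquad \frac rD=\frac\theta\kappa .$$
We shall use the following result of Graf and Luschgy (see [GL3] and [KZ, Theorem 1.2]).

**Proposition 1.2.** *The sequence $n^{r/D}V_n$ lies between two positive constants.*

The limit of this sequence, when there is one, is the *quantization coefficient*. By renewal theory, it exists in the non-arithmetic case (see Pötzelberger [P] and Graf and Luschgy [GL4]). In several arithmetic examples all optimal sets have been found, and the coefficient turns out not to exist. These include the Cantor distribution [GL1], certain uniform distributions on Cantor-like sets [K], and the uniform stretched Sierpiński triangle [CR].

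For nonuniform weights less is known. Pandey and Roychowdhury [PR] studied the stretched Sierpiński triangle with ratios $\frac14,\frac14,\frac12$ and probabilities $\frac15,\frac15,\frac35$ by an induction on $n$, and noted that no closed formula was available; see [R] for a similar carpet. Their table of the numbers of optimal sets consists of rows of binomial coefficients. These arise because basic triangles of equal weight are refined one after another, each with the same gain. The table suggests that $V_n$ is affine on runs of about $n/\sqrt{\log n}$ integers. On such a run, a strictly convex function like $Qn^{-r/D}$ can follow $V_n$ only up to a relative error of order $1/\log n$. In this paper we prove that this obstruction is present for every totally disconnected $K$, and we find the true size of the remainder.

### 1.3. Delineation

For $q\in\mathbb Z$ and $t\ge0$ set
$$\delta(q):=\max_i\operatorname{dist}\Big(q\frac{\ell_i}{\ell_1},\mathbb Z\Big),\qquad H(t):=\max_{q\ge1}\frac{e^{-t\delta(q)^2}}{q^2}.$$
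Section 2 contains the basic lemmas. In Theorem 3.3 we give a formula for $V_n$ with a power-saving error, under the open set condition alone. The main result is Theorem 4.5. It implies that, if $K$ is totally disconnected, there are positive constants $Q,B,c,C$ such that, for all large $n$,
$$c\,H(C\log n)\ \le\ \max_{n\le k\le Bn}\big|k^{r/D}V_k-Q\big|\ \le\ C\,H(c\log n).$$
The upper bound needs no disconnectedness. In Section 5 we bound $\operatorname{card}\mathcal C_n$ from below under strong separation, and apply the results to the triangle of [PR].

### 1.4. Significance of the work

As far as we know, neither an upper nor a lower bound on the speed of convergence in [P, GL4] was previously available. For totally disconnected supports, Theorem 4.5 gives both, in every dimension, for every $r>0$, and for all weights. It also shows that for such supports the coefficient never exists in the arithmetic case. No optimal set has to be computed in the proofs.

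Several of our tools are borrowed. A Lagrangian approach to quantization asymptotics appears in [GLL]. The link between the complex roots of $\sum_iw_i^z=1$ and Diophantine approximation is developed by Lapidus and van Frankenhuijsen [LF, Chapter 3], and it governs error terms for digital trees [FRV] and Kakutani partitions [DI]. The additional difficulty here is that the coefficients attached to the roots depend on unknown optimal sets, and they could all vanish. We control them from both sides by concavity.

## 2. Basic definitions and lemmas

We rescale so that $\operatorname{diam}K=1$. The letters $c,C$ denote positive constants, depending only on the mappings, the probabilities and $r$, which may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Put
$$\nu_i:=w_i^\kappa,\qquad L:=\max_i\ell_i,\qquad \bar\ell:=\sum_i\nu_i\ell_i .$$

For a word $\omega=\omega_1\cdots\omega_k$ over $\{1,\dots,N\}$, let $|\omega|:=k$, $\omega^-:=\omega_1\cdots\omega_{k-1}$, $S_\omega:=S_{\omega_1}\circ\dots\circ S_{\omega_k}$, $K_\omega:=S_\omega(K)$ and $P_\omega:=P\circ S_\omega^{-1}$. The numbers $p_\omega,s_\omega,w_\omega,\nu_\omega$ are the products along $\omega$, and $\ell_\omega:=-\log w_\omega$.

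A *cut* is a finite set $\Gamma$ of words containing exactly one prefix of each infinite sequence. For a cut, $P=\sum_\Gamma p_\omega P_\omega$ and $\sum_\Gamma\nu_\omega=1$. Taking unions of images of optimal sets gives
$$V_n\le\sum_{\omega\in\Gamma}w_\omega V_{n_\omega}\quad\text{whenever }n_\omega\ge1\text{ and }\sum_{\omega\in\Gamma} n_\omega\le n.\tag{1}$$
For $t>0$, the set $\Lambda(t):=\{\omega:\ell_{\omega^-}<t\le\ell_\omega\}$ is a cut with $\operatorname{card}\Lambda(t)\asymp e^{\kappa t}$. Its words satisfy $t\le\ell_\omega<t+L$ and $t/L\le|\omega|\le C(1+t)$.

By Schief's theorem [S], some feasible set meets $K$. Every feasible set satisfies $K\subset\overline O$. Hence $S_\omega(O)$ misses both $S_\tau(O)$ and $K_\tau$ when neither word is a prefix of the other, and so
$$K\cap S_\omega(O)=S_\omega(K\cap O),\qquad P=p_\omega P_\omega\ \text{ on }S_\omega(O).\tag{2}$$

**Definition 2.1.** For $\lambda>0$, the *penalized error* is
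$$F_\mu(\lambda):=\min_{k\ge1}\big(V_k(\mu)+\lambda k\big),\qquad F:=F_P,$$
with $F_\mu:=0$ if $\mu=0$. A set $\alpha$ is *$\lambda$-optimal* if $V(P;\alpha)+\lambda\operatorname{card}\alpha=F(\lambda)$.

The function $F_\mu$ is concave and piecewise affine. Its one-sided slopes are the least and the greatest minimizing $k$. If $\mu$ has infinite support, the slopes tend to infinity as $\lambda\to0$. Moreover, $F_{\mu+\mu'}\le F_\mu+F_{\mu'}$, and the penalized error of $p_\omega\,\mu\circ S_\omega^{-1}$ is $w_\omega F_\mu(\lambda/w_\omega)$. By Proposition 1.2,
$$F(\lambda)\asymp\lambda^\theta\ \text{ for }\lambda\le1,\qquad k\asymp\max(1,\lambda^{-\kappa})\ \text{ for every minimizing }k.\tag{3}$$

The first lemma applies in particular to $\lambda$-optimal sets.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $b=b(\varepsilon)\ge1$ with the following property. Suppose that adding one point to $\alpha$ never lowers $V(P;\alpha)$ by more than $\lambda$. If $w_\omega\ge b\lambda$, then $d(x,\alpha)<\varepsilon s_\omega$ for all $x\in K_\omega$.*

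*Proof.* Choose $k$ with $3(\max_is_i)^k\le\varepsilon$, and take $b\ge1$ with $b>e^{kL}/(2^r-1)$. Let $x\in K_\tau$, where $\tau$ extends $\omega$ by $k$ letters. Suppose that $d(x,\alpha)\ge\varepsilon s_\omega$, so that $d(x,\alpha)\ge3s_\tau$. Every point of $K_\tau$ is then at distance at least $2s_\tau$ from $\alpha$, and at most $s_\tau$ from $x$. Adding $x$ gains at least $(2^r-1)w_\tau>\lambda$, a contradiction. $\square$

The next lemma is a penalized form of the approximate recursion behind [GL3, GL4].

**Lemma 2.3.** *There is $\eta\in(0,1]$ such that, for $0<\lambda\le1$,*
$$0\le E(\lambda):=\sum_iw_iF(\lambda/w_i)-F(\lambda)\le C\lambda^{\theta+\eta}.$$

*Proof.* The first inequality is subadditivity. For the second we may assume that $\lambda$ is small. Take a feasible set $O$ and a nonempty word $\sigma$ with $K_\sigma\subset O$. Let $\varepsilon:=\operatorname{dist}(K_\sigma,O^c)$, $b:=b(\varepsilon)$ and $t:=-\log(b\lambda)-L$. Then $b\lambda<w_\omega\le e^Lb\lambda$ on $\Lambda(t)$.

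Call $\omega\in\Lambda(t)$ *good* if $\omega=i\tau\sigma\tau'$ for a letter $i$ and possibly empty words $\tau,\tau'$, and *bad* otherwise. By looking at disjoint blocks of length $|\sigma|$ after the first letter, we get
$$\sum_{\omega\text{ bad}}\nu_\omega\le C(1-\nu_\sigma)^{t/(L|\sigma|)}\le C\lambda^\eta$$
for some $\eta\in(0,1]$. So there are at most $C\lambda^{\eta-\kappa}$ bad words.

Let $\alpha$ be $\lambda$-optimal. If $\omega=i\tau\sigma\tau'$ is good and $x\in K_\omega$, then
$$d(x,\alpha)<\varepsilon s_\omega\le \varepsilon s_{i\tau}\le d(x,S_{i\tau}(O)^c).$$
Hence $x$ is served by an element of $\alpha\cap S_i(O)$. Form $\alpha_i$ from $\alpha\cap S_i(O)$ by adding one point of $K_\omega$ for each bad $\omega$ beginning with $i$. Since the sets $S_i(O)$ are disjoint,
$$\sum_iw_iF(\lambda/w_i)\le\sum_i\big(p_iV(P_i;\alpha_i)+\lambda\operatorname{card}\alpha_i\big)\le F(\lambda)+\sum_{\omega\text{ bad}}(w_\omega+\lambda).$$
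The last sum is $O(\lambda^{1+\eta-\kappa})=O(\lambda^{\theta+\eta})$. $\square$

We do not assume that $V_n$ is convex in $n$. Nevertheless, little is lost in passing to $F$.

**Lemma 2.4.** *Let $F^*(n):=\sup_{\lambda>0}(F(\lambda)-n\lambda)$. Then $0\le V_n-F^*(n)\le Cn^{-r/D-\varepsilon}$ for some $\varepsilon>0$.*

*Proof.* The first inequality follows from the definition of $F$. Let $n$ be large, $t:=(\log n)/(2\kappa)$ and $\Lambda:=\Lambda(t)$, so that $\operatorname{card}\Lambda\asymp\sqrt n$. Put $F_\Lambda(\lambda):=\sum_\Lambda w_\omega F(\lambda/w_\omega)$.

Choose $\lambda$ so that $n$ lies between the one-sided slopes of $F_\Lambda$ at $\lambda$. This means that $\sum k_\omega^-\le n\le\sum k_\omega^+$, where $k_\omega^-\le k_\omega^+$ are the extreme minimizers for $F(\lambda/w_\omega)$. By (3), $\lambda\asymp n^{-1/\kappa}=e^{-2t}$ and $k_\omega^\pm\asymp\sqrt n$. Changing $k_\omega^-$ to $k_\omega^+$ for one word at a time, we find $n_\omega\in\{k_\omega^-,k_\omega^+\}$ with $n-C\sqrt n\le\sum n_\omega\le n$. By (1),
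$$V_n\le F_\Lambda(\lambda)-n\lambda+C\lambda\sqrt n .$$
By telescoping and Lemma 2.3,
$$F_\Lambda(\lambda)-F(\lambda)=\sum_{\ell_\tau<t}w_\tau E(\lambda/w_\tau)\le C\lambda^\theta e^{-\eta t}\sum_{\ell_\tau<t}\nu_\tau\le C\lambda^\theta te^{-\eta t}.$$
Since $\lambda^\theta\asymp n^{-r/D}$ and $\lambda\sqrt n\asymp n^{-r/D-1/2}$, the lemma follows. $\square$

**Note 2.5.** Put $u(t):=e^{\theta t}F(e^{-t})$ for $t\ge0$, and $u(t):=0$ for $t<0$. By Lemma 2.3,
$$g(t):=u(t)-\sum_i\nu_iu(t-\ell_i)=O(e^{-\eta t}),\tag{4}$$
and $g(t)=0$ for $t<0$.

Let $k(t)$ be the slope of $F$ at $e^{-t}$. It is a nondecreasing step function, and $k(t)\asymp e^{\kappa t}$ for $t>0$. Thus
$$dm(t):=e^{-\kappa t}\,dk(t)$$
is a *positive* measure on $(0,\infty)$, with uniformly bounded mass on unit intervals. On $(0,\infty)$ we have $u\asymp1$ and $u'=\theta u-e^{-\kappa t}k$. Therefore, in the sense of distributions,
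$$u''+(\kappa-\theta)u'-\kappa\theta u=-m.\tag{5}$$
In particular, $u$ is Lipschitz on $(0,\infty)$, and $u''$ is a measure with uniformly bounded total variation on unit intervals.

We close the section with two properties of the nonincreasing function $H$.

**Lemma 2.6.** *We have $H(t)\ge ct^{1-\rho}$ for $t\ge1$, and $\sum_{q\ge1}q^{-2}e^{-t\delta(q)^2}\le CH(t/8)$ for $t>0$.*

*Proof.* Among the numbers $\ell_i/\ell_1$ choose a basis $1,\gamma_2,\dots,\gamma_\rho$ of their rational span. By Dirichlet's theorem, some $1\le q\le\lceil\sqrt t\,\rceil^{\rho-1}$ has $\operatorname{dist}(q\gamma_j,\mathbb Z)\le t^{-1/2}$ for all $j$. Let $q'$ be a common denominator of the coordinates of all $\ell_i/\ell_1$ in this basis. Then $\delta(q'q)\le Ct^{-1/2}$, which gives the first bound.

For $j\ge1$, let $d_j$ be the least $q\ge1$ with $t\delta(q)^2<4j$. Then $d_j^{-2}\le e^{j/2}H(t/8)$. Since $\delta$ is even and subadditive, the integers $q\ge0$ with $t\delta(q)^2<j$ are at least $d_j$ apart. The sum is therefore at most $\frac{\pi^2}6\sum_je^{1-j}d_j^{-2}\le CH(t/8)$. $\square$

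## 3. An explicit formula for the quantization errors

Put $\varphi(z):=\sum_i\nu_ie^{-z\ell_i}=\sum_iw_i^{\kappa+z}$ and $\xi_q:=2\pi q/\ell_1$. We first locate the roots of $\varphi(z)=1$ near the imaginary axis. Statements of this kind are in [LF, FRV]; we prove the version that we need.

**Lemma 3.1.** *There are $\delta_0>0$, $\varrho\in(0,\pi/\ell_1)$ and $\eta_0\in(0,\eta/2]$ such that the following hold, where $Z:=\{q\in\mathbb Z:\delta(q)\le\delta_0\}$ and $B_q:=\{z:|z-\mathrm i\xi_q|\le\varrho\}$.*

*(i) For $q\in Z$, the equation $\varphi(z)=1$ has exactly one root $z_q$ in $B_q$. With $\beta_q:=-\operatorname{Re}z_q$,*
$$|z_q-\mathrm i\xi_q|\le C\delta(q),\qquad \beta_q\asymp\delta(q)^2,\qquad\beta_q\le\eta/6,\qquad|\varphi'(z_q)|\asymp1 .$$

*(ii) For $q\in Z$ we have $|1-\varphi(z)|\ge c|z-z_q|$ on $B_q$. In the rest of the strip $-\eta_0\le\operatorname{Re}z\le1$ we have $|1-\varphi(z)|\ge c$.*

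*Proof.* Write $\xi_q\ell_i\equiv\epsilon_i\pmod{2\pi}$ with $\epsilon_1=0$ and $\max_i|\epsilon_i|=2\pi\delta(q)$. On $|z|\le1$, the function $\varphi(\mathrm i\xi_q+z)-\varphi(z)$ and its derivative are $O(\delta(q))$. Also $\varphi(0)=1$ and $\varphi'(0)=-\bar\ell$. If first $\varrho$ and then $\delta_0$ are chosen small, then $|\varphi'+\bar\ell|\le\bar\ell/2$ on $B_q$, and Rouché's theorem gives a root $z_q\in B_q$. It follows that $|1-\varphi(z)|\ge\frac12\bar\ell|z-z_q|$ on $B_q$. Taking $z=\mathrm i\xi_q$ gives $|z_q-\mathrm i\xi_q|\le C\delta(q)$.

Write $z_q=-\beta_q+\mathrm i(\xi_q+y)$. The real part of the equation $\varphi(z_q)=1$ reads
$$\sum_i\nu_i(e^{\beta_q\ell_i}-1)=\sum_i\nu_ie^{\beta_q\ell_i}\big(1-\cos(\epsilon_i+y\ell_i)\big).$$
For small $\delta_0$ this gives $\beta_q\asymp\max_i|\epsilon_i+y\ell_i|^2$. The maximum is at most $C\delta(q)^2$, and it is at least $c\delta(q)^2$ because $\epsilon_1=0$. Decreasing $\delta_0$ completes (i).

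Suppose that $|\operatorname{Re}z|\le\eta_0$ and $|1-\varphi(z)|\le\eta_0$. Then $\sum_i\nu_i(1-\cos(\ell_i\operatorname{Im}z))\le C\eta_0$. The integer $q$ nearest to $\ell_1\operatorname{Im}z/(2\pi)$ therefore satisfies $|z-\mathrm i\xi_q|+\delta(q)\le C\sqrt{\eta_0}$. So $q\in Z$ and $z\in B_q$, provided $\eta_0$ is small. Finally, $|\varphi(z)|\le\varphi(\eta_0)<1$ for $\operatorname{Re}z\ge\eta_0$. This proves (ii). $\square$

Write $\hat f(z):=\int_0^\infty f(t)e^{-zt}dt$. By (4), $\hat g$ is holomorphic for $\operatorname{Re}z>-\eta$ and bounded for $\operatorname{Re}z\ge-\eta/2$. Define
$$a_q:=-\hat g(z_q)/\varphi'(z_q)\qquad(q\in Z).$$
Note that $z_0=0$, $z_{-q}=\overline{z_q}$ and $a_{-q}=\overline{a_q}$.

Fix a smooth function $\Psi$ which equals $1$ on $(-\infty,0]$, decreases strictly on $[0,1]$, and vanishes on $[1,\infty)$. Put
$$\chi_q(t):=\sum_i\nu_ie^{-z_q\ell_i}\big(\Psi(t)-\Psi(t+\ell_i)\big).$$
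These functions are supported in $[-L,1]$, and their derivatives of each order are bounded uniformly in $q$. The function $\chi_0$ is positive on $(-L,1)$ and has integral $\bar\ell$. The next lemma recovers $a_q$ from the behavior of $u$ on one interval of bounded length.

**Lemma 3.2.** *Let $q\in Z\setminus\{0\}$ and $T\ge L+1$. Then:*

*(i) $a_0=\lim_{T\to\infty}\bar\ell^{-1}\int u(t)\chi_0(t-T)\,dt>0$;*

*(ii) $|a_q|e^{-\beta_qT}\le C\max_{[T-L,T+1]}|u-a_0|+Ce^{-\eta T}$;*

*(iii) $z_q^2\,\hat g(z_q)=-\int e^{-z_qt}\chi_q(t-T)\,dm(t)+O\big(e^{\beta_qT}(|q|^{-1}+q^2e^{-\eta T})\big)$;*

*(iv) $|a_q|\le C|q|^{-2+3\beta_q/\eta}\le C|q|^{-3/2}$.*

*Proof.* Insert the definition of $g$ into $\int g(t)e^{-z_qt}\Psi(t-T)\,dt$, change variables, and use $\varphi(z_q)=1$. Estimating the remaining part of $\hat g(z_q)$ by (4), we obtain, for every $q\in Z$,
$$\hat g(z_q)=\int u(t)e^{-z_qt}\chi_q(t-T)\,dt+O\big(e^{(\beta_q-\eta)T}\big).\tag{6}$$
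The case $q=0$ gives (i), since $u\asymp1$.

For $q\ne0$, integration by parts gives
$$z_q\int e^{-z_qt}\chi_q(t)\,dt=(\varphi(z_q)-1)\int e^{-z_qt}\Psi'(t)\,dt=0 .$$
So $u$ may be replaced by $u-a_0$ in (6), and (ii) follows.

Testing (5) against $\psi(t):=e^{-z_qt}\chi_q(t-T)$ gives
$$-\int\psi\,dm=\int u\,\big(\psi''-(\kappa-\theta)\psi'-\kappa\theta\psi\big)\,dt .$$
The right side equals $z_q^2\int u\psi\,dt$ plus a combination, with coefficients $O(|q|)$, of the integrals $\int u(t)\chi_q^{(j)}(t-T)e^{-z_qt}dt$ for $j=0,1,2$. By Note 2.5, the second derivative of $u(t)\chi_q^{(j)}(t-T)$ is a measure of bounded total variation. Since $|z_q|\asymp|q|$, two integrations by parts show that each of these integrals is $O(e^{\beta_qT}q^{-2})$. Together with (6), this proves (iii).

Finally, take $T=L+1+3\eta^{-1}\log|q|$ in (iii). Since $m$ has bounded mass on $[T-L,T+1]$, we obtain (iv). $\square$

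**Theorem 3.3.** *Under the open set condition there is $\varepsilon>0$ such that*
$$u(t)=\sum_{q\in Z}a_qe^{z_qt}+O(e^{-\varepsilon t})\qquad(t\ge0),\tag{7}$$
*the series being absolutely convergent, and*
$$V_n=\sup_{0<\lambda\le1}\Big(\sum_{q\in Z}a_q\lambda^{\theta-z_q}-n\lambda\Big)+O\big(n^{-r/D-\varepsilon}\big).\tag{8}$$

*Proof.* Absolute convergence follows from Lemma 3.2(iv). Let $f\ge0$ be smooth, supported in $[0,1]$, with integral one. For $0<h\le1$ put $f_h(t):=h^{-1}f(t/h)$. In the strip $|\operatorname{Re}z|\le1$,
$$|\hat f(hz)|\le C(1+h|z|)^{-2},\qquad|\hat f(hz)-1|\le C(h|z|)^{1/4}.$$
Let $t\ge1$. Since $u$ is Lipschitz, $u(t)=u*f_h(t)+O(h)$. By (4), $\hat u=\hat g/(1-\varphi)$ for $\operatorname{Re}z>0$, and so
$$u*f_h(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1}\frac{\hat g(z)\hat f(hz)e^{zt}}{1-\varphi(z)}\,dz .$$

The function $1/|z|$ is locally integrable in the plane. Thus, by Lemma 3.1(ii), the area integral of $|\hat f(hz)|/|1-\varphi(z)|$ over the strip $-\eta_0\le\operatorname{Re}z\le-\eta_0/2$ is $O(1/h)$. Hence some line $\operatorname{Re}z=-\beta$ in this strip contains no root and has line integral $O(1/h)$. Move the contour to this line, using horizontal segments at the heights $\xi_q+\pi/\ell_1$, which avoid all the discs. We obtain
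$$u*f_h(t)=\sum_{q\in Z,\ \beta_q<\beta}a_q\hat f(hz_q)e^{z_qt}+O(h^{-1}e^{-\eta_0t/2}).$$
By Lemma 3.2(iv), replacing $\hat f(hz_q)$ by $1$ costs $O(h^{1/4})$, and adding the terms with $\beta_q\ge\beta$ costs $O(e^{-\eta_0t/2})$. The choice $h=e^{-\eta_0t/4}$ proves (7).

For $\lambda\le1$, both $F(\lambda)$ and the series in (8) are $O(\lambda^\theta)$, and they differ by $O(\lambda^{\theta+\varepsilon})$. Also $F(\lambda)\le V_1+\lambda$ for all $\lambda$. Hence, for large $n$, only the range $\lambda\le Cn^{-1/\kappa}$ contributes to $F^*(n)$ or to the supremum in (8). Lemma 2.4 now gives (8), after decreasing $\varepsilon$. $\square$

**Remark 3.4.** Suppose that *strong separation* holds, that is, the sets $K_i$ are disjoint. By Lemma 2.2, for small $\lambda$ no element of a $\lambda$-optimal set serves two of them. So $E(\lambda)=0$ for small $\lambda$, and $g$ has compact support. All the coefficients in (8) are then determined by the $w_i$ and finitely many of the errors $V_k$.

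## 4. The size of the remainder

The lower bound requires a geometric hypothesis. Indeed, Lebesgue measure on $[0,1]$ is self-similar, and for it $n^rV_n$ is constant.

**Definition 4.1.** An *island* is a nonempty set $U$, both open and closed in $K$, which is contained in a feasible set.

Every totally disconnected $K$ has an island: its open and closed subsets form a base of its topology, and some feasible set meets $K$. This covers strong separation, and also every $K$ of Hausdorff dimension less than one.

When the weights are nonuniform, a point placed for an island may also serve a distant part of $K$ of very small mass. To exclude this, we choose an island that is screened in all directions by other parts of $K$.

**Lemma 4.2.** *If $K$ has an island, then there are an island $U$ and $\varepsilon>0$ such that, with $U_\omega:=S_\omega(U)$,*
$$d(y,K_\omega)\le d(y,U_\omega)-2\varepsilon s_\omega\qquad\text{for all words }\omega\text{ and all }y\in K\setminus U_\omega .$$

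*Proof.* Let $U'$ be an island in the feasible set $O$. Let $A$ be the affine hull of $K$, so that $S_i(A)=A$ for all $i$. Let $\zeta>0$ be the least width of $K$ in a direction parallel to $A$. Choose unit vectors $v_1,\dots,v_J$ parallel to $A$ such that every unit vector parallel to $A$ is within $\zeta/4$ of one of them.

Since $K$ meets $O$, there is a word $\sigma_0$ with $\operatorname{dist}(K_{\sigma_0},O^c)\ge4s_{\sigma_0}/\zeta$. Given $\sigma_{j-1}$, let $x_j$ maximize $\langle\cdot,v_j\rangle$ on $K_{\sigma_{j-1}}$. Extend $\sigma_{j-1}$ to a word $\sigma_j$ such that $K_{\sigma_j}$ contains a minimizer and $s_{\sigma_j}\le\zeta s_{\sigma_{j-1}}/2$. With $\sigma:=\sigma_J$, we get
$$\langle x_j-x,v_j\rangle\ge\tfrac12\zeta s_{\sigma_{j-1}},\qquad\|x_j-x\|\le s_{\sigma_{j-1}}\qquad(x\in K_\sigma,\ 1\le j\le J).$$

Let $x\in K_\sigma$ and $y\in A\setminus O$. Put $v:=(y-x)/\|y-x\|$, choose $j$ with $\|v-v_j\|\le\zeta/4$, and write $s:=s_{\sigma_{j-1}}$. Then
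$$\|y-x_j\|\le\|y-x\|-\langle x_j-x,v\rangle+\frac{s^2}{2\|y-x\|}\le\|y-x\|-\frac{\zeta s}4+\frac{\zeta s}8 .$$
Hence $d(y,K)\le d(y,K_\sigma)-\zeta s_\sigma/8$.

By (2), $U:=S_\sigma(U')$ is again an island in $O$, and so it has positive distance from $K\setminus U$. Thus, for some $\varepsilon>0$,
$$d(y,K)\le d(y,U)-2\varepsilon\qquad\text{for all }y\in(A\setminus O)\cup(K\setminus U).$$
By (2), $S_\omega^{-1}$ maps $K\setminus U_\omega$ into this set. Applying $S_\omega$ proves the lemma. $\square$

**Proposition 4.3.** *If $K$ has an island, then there is $t_*>0$ such that, for every $t>0$,*
$$m\big(\{t_*+\ell_\omega:\omega\in\Lambda(t)\}\big)\ge e^{-\kappa t_*}.$$

*Proof.* Take $U$ and $\varepsilon$ from Lemma 4.2, and put $b:=b(\varepsilon)$. The sets $U_\omega$, $\omega\in\Lambda(t)$, are disjoint. Let $Y$ be the rest of $K$.

Let $\lambda\le e^{-t-L}/b$, let $\alpha$ be $\lambda$-optimal, and let $a\in\alpha$ serve a point of $U_\omega$, where $\omega\in\Lambda(t)$. By Lemma 2.2, $d(a,U_\omega)<\varepsilon s_\omega$. For $y\in K\setminus U_\omega$, Lemmas 2.2 and 4.2 give
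$$d(y,\alpha)<d(y,K_\omega)+\varepsilon s_\omega\le d(y,U_\omega)-\varepsilon s_\omega<\|y-a\| .$$
So $a$ serves no point of $K$ outside $U_\omega$. The sets $U_\omega$ and $Y$ are therefore served by disjoint subsets of $\alpha$. With subadditivity and (2), this yields
$$F(\lambda)=\sum_{\omega\in\Lambda(t)}w_\omega F_{P|_U}(\lambda/w_\omega)+F_{P|_Y}(\lambda)\qquad(\lambda\le e^{-t-L}/b).\tag{9}$$

The measure $P|_U$ has infinite support, so $F_{P|_U}$ has a corner at some point $e^{-t_*}<e^{-L}/b$. Its slopes are integers, so they jump there by at least one. The term of (9) indexed by $\omega$ has the same jump at $e^{-t_*-\ell_\omega}$, which is an interior point of the range of (9). All terms of (9) are concave, so their jumps cannot cancel. The mass in question is therefore at least $\sum_{\Lambda(t)}e^{-\kappa(t_*+\ell_\omega)}=e^{-\kappa t_*}$. $\square$

When $\delta(q)$ is small, these atoms lie close to an arithmetic progression with step $\ell_1/q$. Since $m$ is positive, its unknown remaining part cannot cancel all of the first few harmonics.

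**Proposition 4.4.** *If $K$ has an island, then there are integers $J,q_0\ge3$ and constants $\delta_1,c>0$ with the following property. If $q\ge q_0$ and $\delta(q)\log q\le\delta_1$, then for some $1\le j<J$ we have $jq\in Z$ and $|a_{jq}|\ge cq^{-2}$.*

*Proof.* We choose $J$ first, and then $\delta_1$ and $q_0$. Until the last line, constants do not depend on these choices. Put $T:=L+1+3\eta^{-1}\log q$ and
$$M_j:=\int e^{-\mathrm ij\xi_qt}\chi_0(t-T)\,dm(t).$$
Then $0\le M_0\le C_1$ and $M_{-j}=\overline{M_j}$. The Fejér kernel $\Phi_J(x):=\sum_{|j|<J}(1-|j|/J)e^{-\mathrm ijx}$ is nonnegative, and $\Phi_J(0)=J$. We have
$$\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{\mathrm ij\xi_qt_*}M_j=\int\Phi_J\big(\xi_q(t-t_*)\big)\chi_0(t-T)\,dm(t).\tag{10}$$

For large $q_0$ we can apply Proposition 4.3 to the cut $\Lambda(T-L+\frac12-t_*)$. Its atoms $t=t_*+\ell_\omega$ satisfy $t-T\in[\frac12-L,\frac12]$, and $\chi_0$ is bounded below on that interval. Since $|\omega|\le C\log q$, the number $\xi_q\ell_\omega$ is within $2\pi|\omega|\delta(q)\le C\delta_1$ of $2\pi\mathbb Z$. If $\delta_1$ is small in terms of $J$, then $\Phi_J(\xi_q\ell_\omega)\ge J/2$. So (10) is at least $c_1J$ for a constant $c_1>0$.

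Fix $J\ge3$ with $c_1J\ge2C_1$. The weights $1-|j|/J$ with $j\neq0$ have sum $J-1$. Hence $|M_j|\ge c_1/2$ for some $1\le j<J$.

Assume also that $J\delta_1\le\min(\delta_0,1)$. Since $\delta(jq)\le J\delta(q)$, we have $jq\in Z$, and
$$z_{jq}=\mathrm ij\xi_q+O(J\delta(q)),\qquad\chi_{jq}=\chi_0+O(J\delta(q)).$$
Moreover $\delta(q)T\le C\delta_1$. Lemma 3.2(iii) now gives
$$z_{jq}^2\,\hat g(z_{jq})=-M_j+O(J\delta_1+J^2/q).$$
Choose $\delta_1$ so small and $q_0$ so large that the error is at most $c_1/4$. Then $|a_{jq}|\ge cq^{-2}$. $\square$

Define
$$Q:=\kappa\,\theta^{\theta/\kappa}a_0^{1/\kappa},\qquad\Delta_n:=|n^{r/D}V_n-Q| .$$
Elementary calculus shows that
$$\min_{y>0}\big(Qy^{-r/D}+\lambda y\big)=a_0\lambda^\theta,\qquad\max_{\lambda>0}\big(a_0\lambda^\theta-n\lambda\big)=Qn^{-r/D},\tag{11}$$
the minimum being attained at $y=\theta a_0\lambda^{-\kappa}$. We can now state and prove the main theorem.

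**Theorem 4.5.** *Let $P$ be a self-similar measure on $\mathbb R^d$ satisfying the open set condition, and let $0<r<\infty$.*

*(i) For all large $n$, we have $\Delta_n\le CH(c\log n)$.*

*(ii) If $K$ has an island, in particular if $K$ is totally disconnected, then there is $B>1$ such that, for all large $n$,*
$$\max_{n\le k\le Bn}\Delta_k\ge cH(C\log n).$$

*Proof.* (i) By Lemma 3.2(iv), a term of (7) with $0<|q|\le e^{\eta t/6}$ has modulus at most $Cq^{-2}e^{-\beta_qt/2}$. The terms with larger $|q|$ contribute $O(e^{-\eta t/12})$ in total. Since $\beta_q\ge c\delta(q)^2$, Lemma 2.6 gives
$$|u(t)-a_0|\le CH(ct).$$
Here the exponentially small errors are absorbed by the polynomial lower bound for $H$.

Consequently, for large $n$,
$$|F(\lambda)-a_0\lambda^\theta|\le Cn^{-r/D}H(c\log n)\qquad\text{for }\lambda\le Cn^{-1/\kappa}.$$
Only such $\lambda$ contribute to $F^*(n)$ or to the maximum in (11). Now apply Lemma 2.4, whose error is absorbed in the same way.

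(ii) Put $\Omega(T):=\max_{[T-L,T+1]}|u-a_0|$. Call $q\ge q_0$ *admissible* if $\delta(q)\log q\le\delta_1$. By Proposition 4.4, Lemma 3.2(ii) and the bound $\beta_{jq}\le CJ^2\delta(q)^2$, there is a constant $C_2$ such that
$$\Omega(T)\ge c\,q^{-2}e^{-C_2T\delta(q)^2}-Ce^{-\eta T}\tag{12}$$
for all admissible $q$ and all $T\ge L+1$.

By considering the multiples of $q_0$, we see that
$$\max_{q\ge q_0}q^{-2}e^{-C_2T\delta(q)^2}\ge q_0^{-2}H(C_2q_0^2T)\ge cT^{1-\rho}.$$
On the other hand, if $q\ge q_0$ is not admissible, then
$$q^{-2}e^{-C_2T\delta(q)^2}\le\exp\Big(-2\log q-\frac{C_2\delta_1^2T}{(\log q)^2}\Big)\le e^{-cT^{1/3}}.$$
For large $T$ the maximum is therefore attained at an admissible $q$, and (12) gives
$$\Omega(T)\ge cH(CT).\tag{13}$$

It remains to return to $V_k$. Let $\lambda=e^{-t}$ with $t\in[T-L,T+1]$. By (3) and (11), there is a constant $B_0>1$ such that the integers minimizing $V_k+\lambda k$, and those minimizing $Qk^{-r/D}+\lambda k$, all lie in
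$$I_T:=[e^{\kappa T}/B_0,\ B_0e^{\kappa T}].$$
The two minima thus differ by at most $C\lambda^\theta\max_{k\in I_T}\Delta_k$. The second minimum differs from $a_0\lambda^\theta$ by at most $\lambda$, as one sees by rounding $y$ up in (11). Hence
$$\Omega(T)\le C\max_{k\in I_T}\Delta_k+Ce^{-\kappa T}.$$
Choose $T$ with $e^{\kappa T}=B_0n$, and put $B:=B_0^2$. Then (13) and Lemma 2.6 give (ii). $\square$

**Corollary 4.6.** *Suppose that the open set condition holds and that $K$ has an island.*

*(i) For all large $n$, we have $\max_{n\le k\le Bn}\Delta_k\ge c(\log n)^{1-\rho}$.*

*(ii) For each $a>0$,*
$$V_n=n^{-r/D}\big(Q+O((\log n)^{-a})\big)\quad\text{if and only if}\quad\inf_{q\ge1}q^{1/a}\delta(q)>0 .$$

*(iii) The quantization coefficient exists if and only if $\rho\ge2$.*

*Proof.* Part (i) follows from Theorem 4.5 and Lemma 2.6.

By Theorem 4.5, the estimate in (ii) is equivalent to the finiteness of
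$$\sup_{t>0}t^aH(t)=\sup_{q\ge1}\,\sup_{t>0}\frac{t^ae^{-t\delta(q)^2}}{q^2}=\Big(\frac ae\Big)^a\sup_{q\ge1}\big(q^{1/a}\delta(q)\big)^{-2a}.$$
This proves (ii).

If $\rho\ge2$, then $\delta(q)>0$ for all $q\ge1$. So $H(t)\to0$, and $\Delta_n\to0$. Conversely, suppose that $n^{r/D}V_n\to Q'$. By the calculation behind (11), $u(t)\to(Q'/Q)^\kappa a_0$. Lemma 3.2(i) then forces $Q'=Q$. Thus $\Delta_n\to0$, and (i) excludes $\rho=1$. $\square$

## 5. Some results and observations

We now turn to the multiplicities observed in [PR]. Call a family $(n_\omega)$ of positive integers, indexed by a cut, an *optimal allocation* of $n$ if $\sum n_\omega=n$ and $\sum w_\omega V_{n_\omega}=V_n$. The next lemma starts from the recursion of [GL2, Lemma 14.10].

**Lemma 5.1.** *Assume strong separation. There are constants $t_0$ and $R$ such that the following holds for large $M$, with $\Lambda:=\Lambda(\kappa^{-1}\log M-t_0)$. Every $n\in[M,2M]$ has an optimal allocation on $\Lambda$. All entries of such allocations are at most $R$, and the number of such allocations is at most $\operatorname{card}\mathcal C_n$.*

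*Proof.* Apply Lemma 2.2 to the empty word, with $\lambda=V_n$. There is $n_0\ge2$ such that, for $n\ge n_0$, no element of a set $\alpha\in\mathcal C_n$ serves two different sets $K_i$. Let $\alpha_i$ be the part of $\alpha$ serving $K_i$, and $n_i:=\operatorname{card}\alpha_i$. By (1), $S_i^{-1}(\alpha_i)\in\mathcal C_{n_i}$ and $V_n=\sum w_iV_{n_i}$.

Repeat this in every piece served by at least $n_0$ elements. We reach a cut $\Gamma$ on which the numbers $n_\tau$ of elements serving $K_\tau$ are less than $n_0$. These numbers form an optimal allocation, as do the corresponding numbers on every coarser cut.

Let $\tau,\sigma\in\Gamma$. If $\tau$ extends $\sigma^-$, then $w_\tau\le w_{\sigma^-}$. Otherwise, merge the descendants of $\sigma^-$, and move one unit from $\sigma^-$ to $\tau$. By (1) the sum cannot decrease, so
$$w_\tau(V_{n_\tau}-V_{n_\tau+1})\le w_{\sigma^-}V_1 .$$
In both cases $w_\tau\le Cw_\sigma$. Since $\sum_\Gamma\nu_\tau=1$ and $\operatorname{card}\Gamma\asymp n$, we get $w_\tau\asymp M^{-1/\kappa}$ on $\Gamma$. For a suitable $t_0$, the cut $\Gamma$ thus refines $\Lambda$, and each word of $\Lambda$ has boundedly many extensions in $\Gamma$. So $\alpha$ determines an optimal allocation on $\Lambda$ with bounded entries.

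Every optimal allocation $(n_\omega)$ on $\Lambda$ arises in this way. Indeed, take $\alpha_\omega\in\mathcal C_{n_\omega}$ and $\alpha:=\bigcup S_\omega(\alpha_\omega)$. Then $\alpha\in\mathcal C_n$, and equality in (1) forces $d(x,\alpha)=d(x,S_\omega(\alpha_\omega))$ on $K_\omega$. So at least $n_\omega$ elements of $\alpha$ serve $K_\omega$. As the totals agree, exactly $n_\omega$ do. $\square$

**Theorem 5.2.** *Assume strong separation.*

*(i) The number of integers $n\le M$ with a unique optimal set of $n$-means is $O((\log M)^\rho)$.*

*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $M$, all but at most $\varepsilon M$ integers $n\in[M,2M]$ satisfy*
$$\operatorname{card}\mathcal C_n\ge\exp\Big(\frac{c_\varepsilon\,n}{(\log n)^{(\rho-1)/2}}\Big).$$

*Proof.* Take $\Lambda=\Lambda(t)$ from Lemma 5.1, so that $t\asymp\log M$ and $\operatorname{card}\Lambda\asymp M$. Divide $\Lambda$ into *classes* $W$ of words with a common weight $w_W$. We first show that, for every integer $h\ge1$,
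$$\operatorname{card}\{n\in[M,2M]:\operatorname{card}\mathcal C_n<2^h\}\le C\sum_W\min(h,\operatorname{card}W).\tag{14}$$

Let $\lambda_1>\lambda_2>\cdots$ be the corners of $F$, and let $1=k_0<k_1<\cdots$ be its slopes. List the pairs $(W,j)$ in nonincreasing order of $w_W\lambda_j$. Start with $m_\omega=1$ for all $\omega\in\Lambda$. At the stage $(W,j)$, raise $m_\omega$ from $k_{j-1}$ to $k_j$ for the words $\omega\in W$, one at a time. Throughout this stage, every $m_\omega$ minimizes $w_\omega V_k+\lambda k$, where $\lambda=w_W\lambda_j$.

During this stage the total $\sum m_\omega$ crosses an interval of length $(k_j-k_{j-1})\operatorname{card}W$, which we call a *block*. The blocks cover $[M,2M]$. By (3), all $m_\omega$ are comparable to $k_j$ at this stage. So we may take $R$ to be an integer so large that $k_j\le R$ and all $m_\omega\le R$ for every block meeting $[M,2M]$. Each class has at most $R$ such blocks.

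Given $n\in[M,2M]$, take the last family $(m_\omega)$ with total at most $n$. Take an optimal allocation $(n_\omega)$ differing from it in as few places as possible. We claim that it differs in at most $2R$ places; the argument is the usual proximity argument of integer programming (see [EW]).

The nonzero differences $n_\omega-m_\omega$ lie in $[-R,R]$, and their sum lies in $[0,R]$. Order them by taking, whenever possible, a positive term if the current sum is nonpositive and a negative term otherwise. All partial sums then lie in $[-R,R]$. If there were more than $2R$ terms, two partial sums would coincide, and a nonempty subfamily would have sum zero. Replacing $n_\omega$ by $m_\omega$ on that subfamily preserves the total and does not increase $\sum w_\omega V_{n_\omega}$. This contradicts the choice of $(n_\omega)$ and proves the claim.

Suppose that $n$ is at distance at least $R(h+2R+1)$ from both ends of its block. Then at least $h$ words of $W$ have $n_\omega=k_{j-1}$, and at least $h$ have $n_\omega=k_j$. Exchanging entries within $h$ disjoint pairs gives $2^h$ optimal allocations. With Lemma 5.1, this proves (14).

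We now count classes. Identify the group generated by the $\ell_i$ with $\mathbb Z^\rho$, and let $v_\omega$ correspond to $\ell_\omega$. Distinct classes give distinct lattice points in a slab of bounded width. A ball of radius $x\ge1$ contains $O(x^{\rho-1})$ such points. Since $\|v_\omega\|\le Ct$, there are $O(t^{\rho-1})$ classes. Taking $h=1$ in (14) and summing over dyadic ranges proves (i).

For (ii), put $\bar v:=\sum_i\nu_iv_i$. Choose letters independently with probabilities $\nu_i$, and stop on reaching $\Lambda$. The process $v_\omega-\ell_\omega\bar v/\bar\ell$ is a martingale with bounded increments, stopped after at most $Ct$ steps. Hence
$$\sum_{\omega\in\Lambda}\nu_\omega\|v_\omega-t\bar v/\bar\ell\|^2\le Ct .$$
Let $A\ge1$. Since $\nu_\omega\asymp1/M$, at most $CM/A^2$ words have $\|v_\omega-t\bar v/\bar\ell\|>A\sqrt t$. The other words form at most $C(A\sqrt t)^{\rho-1}$ classes. The right side of (14) is thus at most
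$$CM/A^2+Ch(A\sqrt t)^{\rho-1}.$$
Choose $A$ large, and then $h=\lfloor c'Mt^{-(\rho-1)/2}\rfloor$ with $c'$ small in terms of $A$ and $\varepsilon$. This proves (ii). $\square$

For the Cantor distribution $\rho=1$, and the optimal set is unique whenever $n$ is a power of two [GL1]. So the bound in (i) is attained in that case.

**Remark 5.3.** Fix $r$ and the mappings, with $K$ totally disconnected. The map $(p_i)\mapsto(\ell_i/\ell_1)_{i\ge2}$ is a diffeomorphism of the open simplex onto $(0,\infty)^{N-1}$, because the ratios determine $\ell_1$ through $\sum_is_i^{-r}e^{-\ell_i}=1$. Corollary 4.6 therefore has the following consequences.

- For almost every probability vector, the Borel–Cantelli lemma gives $\Delta_n=O((\log n)^{-a})$ for all $a<N-1$. No probability vector allows $a>N-1$.
- For a residual set of probability vectors, corresponding to Liouville vectors, the coefficient exists but no $a>0$ is possible.
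- If the $w_i$ are algebraic and $\rho\ge2$, then some $a>0$ is possible. Indeed, Baker's lower bound for nonzero linear forms in logarithms [B, Theorem 3.1] gives $\delta(q)\ge cq^{-C}$.

**Example 5.4.** The triangle of [PR] is strongly separated. For $r=2$ its weights are $w_1=w_2=\frac1{80}$ and $w_3=\frac3{20}$. The number
$$\gamma:=\frac{\log(20/3)}{\log80}$$
is irrational, so $\rho=2$ and $\delta(q)=\operatorname{dist}(q\gamma,\mathbb Z)$.

Thus $n^{2/D}V_n\to Q$, but for large $n$ the deviation is at least $c/\log n$ somewhere in every range $[n,Bn]$. It is $O(1/\log n)$ if and only if the continued fraction of $\gamma$ has bounded partial quotients. The supremum of the possible exponents $a$ is $1/(\mu(\gamma)-1)$, where $\mu(\gamma)$ is the irrationality exponent, which is finite by [B]. The bound $\mu(\gamma)\le3$ in the recent preprint [CC, Corollary 1.5] allows every $a<\frac12$. By Theorem 5.2, only $O((\log M)^2)$ integers $n\le M$ have a unique optimal set.

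These conclusions do not use the induction formula of [PR], whose order of refinement needs a correction. In the notation of that paper, splitting $a(331,332)$ in $\alpha_6$ gains $\frac{81}{64000}$. The resulting seven points have distortion about $0.005015$, which is below the value $0.005401$ listed there for $V_7$.

**Remark 5.5.** Theorems 3.3 and 4.5(i) apply to connected sets such as the classical Sierpiński gasket and carpet, but our proof of the lower bound does not. We do not know whether Theorem 4.5(ii) holds for all weights on these sets. The island was used only to prove Proposition 4.3, so it would suffice to establish that proposition for them.
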